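# Four Hops Suffice: Optimal Routing of Divisible Traffic in Round-Robin Datacenter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A round-robin (rotor) network cycles through fixed matchings whose union is a complete graph. Two-hop routing is known to be optimal for its worst-case demand. For a particular demand, longer paths may still help, and one might expect the useful path length to grow with the network.

We show that it does not. For divisible traffic and every demand matrix known in advance, paths of at most four hops give exactly the same optimal completion time as paths of arbitrary length. Equivalently, every feasible fractional multicommodity flow in a complete directed graph with equal capacities can be rerouted on paths of at most four links. If the capacities differ by a factor of at most $\gamma$, then $\lceil 4\gamma^2\rceil$ hops suffice.

We also construct doubly stochastic matrices for which two hops are not optimal, and we characterize the doubly stochastic matrices that attain the worst-case completion time. Whether three hops always suffice remains open.

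## I. Introduction

Reconfigurable datacenter networks use optical switches to change their topology while they operate. In round-robin designs, such as RotorNet [1] and Sirius [2], the sequence of topologies is fixed in advance, and every ordered pair of racks is connected once per cycle. What remains to be optimized is the route that the traffic takes. Relaying traffic through other racks uses links that would otherwise be idle. However, each extra hop consumes bandwidth and buffer space, and may add a cycle of delay.

Griner and Avin [3] study these designs, which they denote RR-SYS, through the *demand completion time* (DCT). Their model allows at most two hops. They prove that its worst-case DCT over $n\times n$ doubly stochastic matrices is $2-2/n$. They leave open the best traffic schedule for a given matrix, and they ask whether more hops can improve throughput.

In this paper, we ask where the benefit of longer paths ends:

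> *Is there a number of hops, independent of the network size, that is exactly optimal for every demand matrix?*

Known flow-shortening results do not answer this question. On a complete graph, they come within a factor $1+\varepsilon$ of the optimum using $O(1/\varepsilon)$ hops [4], which leaves open that every additional hop helps a little. The difficulty is that a shortcut may already be fully used by other traffic. Shortening one path then lengthens another.

Our contributions are the following. All of them concern divisible traffic and a known demand matrix.

**An exact hop bound:** Four hops are optimal for every nonnegative demand matrix and every $n$ (Theorem 2). We obtain this from a bound of $\lceil4\gamma^2\rceil$ hops for complete graphs whose capacities differ by a factor of at most $\gamma$ (Theorem 3).

**A separation between two and three hops:** For every $n\ge32$ divisible by 16, we give a doubly stochastic matrix whose two-hop DCT is at least $94/93$ times its three-hop DCT (Theorem 5). The least number of hops that is always optimal is therefore three or four. We do not determine which.

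**The worst-case matrices:** A doubly stochastic matrix has DCT $2-2/n$ exactly when every communicating class of its Markov chain is periodic. This holds for two hops and for any larger number (Theorem 6).

Section II presents the model, and Section III states the hop bound. Section IV is a case study in which three hops beat two, and Section V treats the worst-case matrices. We review related work in Section VI and conclude in Section VII. The proof of the hop bound is in the Appendix.

## II. Hop-Limited DCT: Model and Problem Definition

### A. Preliminaries

**Links and demands:** There are $n\ge2$ nodes, and a *link* is an ordered pair of distinct nodes. A *demand matrix* $M$ is a nonzero, nonnegative $n\times n$ matrix with zero diagonal. A *commodity* is a pair $(s,t)$ with $M[s,t]>0$. We assume that $M$ is doubly stochastic only where we say so.

**Routings and congestion:** An *$h$-hop routing* assigns a flow $f(Q)\ge0$ to each simple path $Q$ of at most $h$ links, so that the paths from $s$ to $t$ carry $M[s,t]$ in total. The *load* of a link is the total flow through it. Given positive capacities $C(e)$, the *congestion* of a routing is the largest ratio of load to capacity. We write $\mathrm{cong}_h(M,C)$ for the minimum congestion of an $h$-hop routing, and $h=\infty$ when there is no hop limit.

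**Duality:** For link lengths $\ell\ge0$, let $D_h(s,t)$ be the least length of a path from $s$ to $t$ with at most $h$ links. Linear programming duality gives

$$
\mathrm{cong}_h(M,C)=\max\Big\{\sum_{s,t}M[s,t]\,D_h(s,t)\;:\;\ell\ge0,\ \sum_eC(e)\ell(e)=1\Big\}. \tag{1}
$$

Call a path $Q$ of at most $h$ links *tight* if it joins a commodity $(s,t)$ and $\ell(Q)=D_h(s,t)$. For every optimal pair $(f,\ell)$, only tight paths carry flow, and every link with $\ell(e)>0$ has load $\mathrm{cong}_h(M,C)\,C(e)$. By strict complementarity [5], there is an optimal pair in which *every* tight path carries positive flow.

### B. The Network Model

We use RR-SYS as in [3], without the two-hop restriction. A *cycle* consists of $n-1$ fixed matchings that partition the links. A schedule is a sequence of complete cycles. Within a cycle, all matchings are held for the same time, which the scheduler chooses.

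Traffic is divisible, crosses at most one link per matching, and may be stored at intermediate nodes. The transmission rate is one and the reconfiguration time is zero. A fixed duty cycle $\eta$ would divide all completion times by $\eta$.

### C. Problem Definition

**Definition 1 (Hop-limited DCT).** $\Delta_h(M)$ is the infimum of the lengths of the schedules that deliver $M$ using at most $h$ hops per bit.

Clearly $\Delta_1\ge\Delta_2\ge\dots\ge\Delta_\infty$. We want to know when this sequence becomes constant. A standard pipelining argument removes time from the problem.

**Lemma 1 (DCT and congestion).** *For every $h$, including $h=\infty$, we have $\Delta_h(M)=(n-1)\,\mathrm{cong}_h(M,1)$. For finite $h$ and every integer $N\ge1$, there is an $h$-hop schedule of $N+h-1$ cycles with length $(1+\frac{h-1}{N})\Delta_h(M)$.*

*Proof.* A schedule of length $T$ activates each link for time $T/(n-1)$. After removing closed subwalks, its routes form a routing of congestion at most $T/(n-1)$.

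Conversely, take an $h$-hop routing of congestion $\lambda$ and split it into $N$ equal batches. Batch $j$ makes its $i$th hop in cycle $j+i-1$. In any cycle, each link carries at most $\lambda/N$, so a hold time of $\lambda/N$ suffices. The schedule has length $(n-1)\lambda(N+h-1)/N$. Letting $N$ grow proves the identity. For $h=\infty$, apply this construction with $h=n-1$. ∎

## III. The Hop Bound for RR-SYS

We can now state our main result.

**Theorem 2 (Four hops suffice).** *For every $n$ and every demand matrix $M$,*

$$\Delta_4(M)=\Delta_\infty(M).$$

An optimal routing can thus be found by a linear program over paths of at most four links. By Lemma 1, $N+3$ cycles bring the completion time within a factor $1+3/N$ of the unrestricted optimum. In that schedule, every bit makes its whole journey within four consecutive cycles.

Theorem 2 follows from Lemma 1 and the case $\gamma=1$ of the next theorem. The general case covers, for example, rotors whose matchings have unequal hold times.

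**Theorem 3 (Capacities of bounded ratio).** *Suppose that $1\le C(e)\le\gamma$ for every link of the complete directed graph. For every integer $h\ge4\gamma^2$ and every demand matrix $M$,*

$$\mathrm{cong}_h(M,C)=\mathrm{cong}_\infty(M,C).$$

The full proof is in the Appendix, and we outline it here.

**Proof overview for Theorem 3:** Suppose that the hop limit costs something, and take optimal dual lengths for the $h$-hop problem. Consider the commodities whose distance is increased the most by the limit. Among their shortest paths, keep those with the fewest links.

Each such path can be reduced to $h$ hops in $h$ ways, by replacing a segment with a single shortcut link. We show that every shortcut is saturated, and that it is used only by other reduced paths of the same family. Entropy maximization then represents all the flow on these paths by one random long path.

Finally, we compare the shortcuts of consecutive segments. Together with the arithmetic-geometric mean inequality, this shows that the remaining links cannot carry enough traffic to saturate all the shortcuts.

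Some dependence on $\gamma$ is necessary.

**Observation 1 (Unequal capacities).** *If $\gamma>\binom{h+1}{2}$, then $h$ hops need not be optimal.*

To see this, take nodes $0,\dots,h+1$, with capacity $\gamma$ on the links $(i,i+1)$ and capacity one elsewhere. A unit demand from $0$ to $h+1$ can be routed with congestion $1/\gamma$. Every path of at most $h$ hops uses one of the $\binom{h+1}{2}$ links $(i,j)$ with $j\ge i+2$. The $h$-hop congestion is therefore at least $1/\binom{h+1}{2}$.

The bound of four does extend to two other common full-mesh models.

**Corollary 4 (Other full meshes).** *Four hops achieve the minimum congestion for every demand in:*

1. *the undirected complete graph with equal capacities;*
2. *the complete directed graph with $C(i,j)=w_iw_j$, for arbitrary positive integers $w_i$.*

*Proof.* For the first case, replace each undirected demand by two opposite demands of the same size. An undirected routing gives a directed routing of the same congestion, by using each path in both directions. Conversely, averaging the two directions of a directed routing increases neither its congestion nor its number of hops. Theorem 3 with $\gamma=1$ now applies.

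For the second case, replace node $i$ by $w_i$ copies, and give all links between copies capacity one. Spread each demand evenly over its pairs of copies. A routing lifts with the same congestion, by choosing a uniform copy of each node on a path independently. Apply Theorem 3 to the lifted demand and merge the copies again. Merging increases neither the congestion nor the number of hops. ∎

## IV. A Case Study: Three Hops Can Beat Two

We next show that the constant in Theorem 2 cannot be reduced to two, even for the doubly stochastic demands considered in [3].

**Theorem 5 (Two hops are not always optimal).** *For every $n=16m$ with integer $m\ge2$, there is a doubly stochastic demand matrix $M$ with*

$$\Delta_2(M)\ge\frac{94}{93}\,\Delta_3(M).$$

*Proof.* Partition the nodes into groups $V_0,V_1,V_2,V_3$ of sizes $5m,5m,3m,3m$, with indices taken modulo four. Each $V_i$ sends a total of $94m^2$ to $V_{i+3}$, spread evenly over the pairs. In addition, each node of $V_0$ and $V_1$ sends $188m/15$, spread evenly over the other nodes of its own group. Every row and column sums to $94m/3$, so the matrix is doubly stochastic after scaling. We work with the unscaled matrix.

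**Two hops:** Say that a link from $V_i$ to $V_{i+j}$ has *step* $j\in\{0,1,2,3\}$. A path of at most two links from $V_i$ to $V_{i+3}$ must use a link of step two or three. There are $60m^2$ links of step two and $64m^2$ of step three. Hence the congestion is at least $4\cdot94/124=94/31$.

**Three hops:** Send the traffic inside a group directly. The load is $188m/(15(5m-1))$, which is at most three for $m\ge2$. Route the remaining traffic as follows, in units of $m^2$, spreading each entry evenly over the corresponding paths.

| Source $V_i$ | Direct | Via $V_{i+1}$ | Via $V_{i+2}$ | Via $V_{i+1},V_{i+2}$ |
|---|---|---|---|---|
| $V_0$ | 45 | 26 | 23 | 0 |
| $V_1$ | 75 | 0 | 19 | 0 |
| $V_2$ | 45 | 4 | 45 | 0 |
| $V_3$ | 27 | 22 | 41 | 4 |

Each row sums to 94. The next table gives the resulting load per link, as the traffic divided by the number of links.

| Links leaving | Step 1 | Step 2 | Step 3 |
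|---|---|---|---|
| $V_0$ | $(26+45+4)/25$ | $(23+22)/15$ | $45/15$ |
| $V_1$ | $(41+4)/15$ | $(19+26)/15$ | $75/25$ |
| $V_2$ | $(4+23)/9$ | $45/15$ | $45/15$ |
| $V_3$ | $(22+19+4)/15$ | $(41+4)/15$ | $27/9$ |

Every entry equals three. The ratio of the two optimal congestions is thus at least $(94/31)/3=94/93$, and Lemma 1 completes the proof. ∎

## V. The Worst-Case Matrices of RR-SYS

Let $M$ be doubly stochastic. Valiant load balancing [6] sends $M[s,t]/n$ through each node $j$, where $j\in\{s,t\}$ means the direct link. Every link has load $2/n$, which gives the bound $\Delta_2(M)\le2-2/n$ of [3].

Griner and Avin show that permutation matrices attain this bound, and they study further matrices through local patterns that they call collision cells. We determine all the matrices that attain it.

**Definition 2 (Periodic matrix).** A doubly stochastic demand matrix is *periodic* if the nodes can be partitioned into groups, with a permutation $\sigma$ of the groups that has no fixed point, so that each group $X$ sends only to $\sigma(X)$.

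Equivalently, every communicating class of the Markov chain $M$ has period at least two.

**Theorem 6 (The worst-case matrices).** *For a doubly stochastic demand matrix $M$, the following are equivalent:*

1. $\Delta_2(M)=2-2/n$;
2. $M$ *is periodic;*
3. $\Delta_\infty(M)=2-2/n$.

*Proof.* The third statement implies the first, since $\Delta_\infty\le\Delta_2\le2-2/n$.

Assume the first statement. Then Valiant load balancing is an optimal two-hop routing. Take optimal lengths $\ell$ in (1), and set $\ell(j,j)=0$. All the paths in use are tight, so for every commodity $(s,t)$ and every node $j$,

$$\ell(s,j)+\ell(j,t)=\ell(s,t). \tag{2}$$

Put two nodes in the same group if they have equal rows and equal columns in the matrix $\ell$. Let $(s,t)$ and $(s',t')$ be commodities with $s$ and $s'$ in one group. By (2), the difference $\ell(j,t)-\ell(j,t')$ does not depend on $j$. It is nonpositive at $j=t$ and nonnegative at $j=t'$, so columns $t$ and $t'$ are equal.

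Every node $j$ is the destination of some commodity $(r,j)$, and (2) gives

$$\ell(t,j)=\ell(r,j)-\ell(r,t)=\ell(r,j)-\ell(r,t')=\ell(t',j).$$

Thus $t$ and $t'$ are in one group. Each group $X$ therefore sends to a single group $\sigma(X)$. Since every node receives traffic, $\sigma$ is onto, and hence a permutation.

Suppose that some commodity $(s,t)$ lies inside a group. Then $\ell(s,t)=\ell(t,t)=0$. By (2), row $s$ and column $t$ vanish, and so does column $s$. For any commodity $(r,j)$ we get $\ell(r,j)=\ell(r,s)+\ell(s,j)=0$, so column $j$ vanishes by (2). This gives $\ell=0$, a contradiction. Hence $M$ is periodic.

Finally, assume that $M$ is periodic. Double stochasticity gives $|X|=|\sigma(X)|$. Assign length zero to links inside a group, two to links from $X$ to $\sigma(X)$, and one to all other links. The lengths sum to $n^2$. A path from $X$ to $\sigma(X)$ either uses a link of length two or changes group at least twice, so it has length at least two. After normalization, (1) gives $\mathrm{cong}_\infty(M,1)\ge2n/n^2$, and the third statement follows from Lemma 1. ∎

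Thus, whenever any routing beats $2-2/n$ on a doubly stochastic matrix, a two-hop routing does too. For example, a matrix whose demand graph has a 2-cycle and a 3-cycle through a common node is never a worst case, whatever its collision cells.

## VI. Related Work

**Worst-case throughput:** Two-hop load balancing goes back to Valiant and Brebner [6]. Keslassy et al. [7] determine the best interconnect for worst-case doubly stochastic traffic, and Amir et al. [8] study the tradeoff between throughput and latency in oblivious reconfigurable networks. More recently, Lindermayr et al. [9] give worst-case makespan bounds for indirect routing over matchings. Bentert, Avin, and Schmid [10] show that demand-aware topologies improve on the worst-case throughput of oblivious ones. Theorem 2 differs from these results in that it compares hop limits on each matrix separately, for a fixed topology.

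**Short paths in complete graphs:** The closest general result we know is the flow-shortening lemma of Kolman and Scheideler [4]. On an undirected complete graph, it gives $O(1/\varepsilon)$ hops at a loss of a factor $1+\varepsilon$. For that graph, Corollary 4 removes both the loss and the dependence on $\varepsilon$.

Aldous, McDiarmid, and Scott [11] show that one- and two-hop routes are asymptotically optimal for uniform demand on a complete graph with random capacities. Khandwawala and Sundaresan [12] obtain a similar conclusion for concave utilities. Our bounds hold exactly, at every size and for every demand, under the stated conditions on the capacities. For length-bounded flows in general graphs, see Baier et al. [13].

**Techniques:** Strict complementarity is due to Goldman and Tucker [5]. The product form of an entropy maximizer under linear constraints is classical; see Csiszár [14]. The estimate (7) below uses conditionally independent copies, a standard device in proofs of entropy inequalities.

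## VII. Discussion

For a known, divisible demand, a round-robin network gains nothing in completion time from paths longer than four hops, while a limit of two hops can cost something. The remaining case is three hops. Our proof needs $(h-2)^{h-2}\ge4$ when capacities are equal, so it does not reach $h=3$. We know of no matrix that needs the fourth hop.

Two quantitative questions also remain. The first is the largest possible value of $\Delta_2/\Delta_\infty$, as we have not optimized the example in Theorem 5. The second is the number of hops needed at capacity ratio $\gamma$, which lies between $\Omega(\sqrt\gamma)$ and $\lceil4\gamma^2\rceil$.

## References

[1] W. M. Mellette et al., "RotorNet: A scalable, low-complexity, optical datacenter network," *ACM SIGCOMM*, 2017.

[2] H. Ballani et al., "Sirius: A flat datacenter network with nanosecond optical switching," *ACM SIGCOMM*, 2020.

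[3] C. Griner and C. Avin, "Integrated topology and traffic engineering for reconfigurable datacenter networks," arXiv:2402.09115, 2024.

[4] P. Kolman and C. Scheideler, "Improved bounds for the unsplittable flow problem," *Journal of Algorithms*, vol. 61, 2006.

[5] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[6] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," *ACM STOC*, 1981.

[7] I. Keslassy, C.-S. Chang, N. McKeown, and D.-S. Lee, "Optimal load-balancing," *IEEE INFOCOM*, 2005.

[8] D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg, and R. Agarwal, "Optimal oblivious reconfigurable networks," *ACM STOC*, 2022.

[9] A. Lindermayr, K. Pruhs, A. W. Richa, and T. Wilson, "Indirect coflow scheduling," arXiv:2511.12854, 2025.

[10] M. Bentert, C. Avin, and S. Schmid, "A separation between optimal demand-oblivious and demand-aware network throughput," arXiv:2605.04699, 2026.

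[11] D. J. Aldous, C. McDiarmid, and A. Scott, "Uniform multicommodity flow through the complete graph with random edge-capacities," *Operations Research Letters*, vol. 37, 2009.

[12] M. Khandwawala and R. Sundaresan, "Optimal multicommodity flow through the complete graph with random edge capacities," *Journal of Applied Probability*, vol. 47, 2010.

[13] G. Baier et al., "Length-bounded cuts and flows," *ACM Transactions on Algorithms*, vol. 7, 2010.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, 1975.

## Appendix: Proof of Theorem 3

Scale $M$ so that $\mathrm{cong}_h(M,C)=1$, and suppose for a contradiction that $\mathrm{cong}_\infty(M,C)<1$. Fix an optimal pair $(f,\ell)$ for the $h$-hop problem in which every tight path carries positive flow.

### A. Long Paths and Their Shortcuts

Let

$$\Gamma=\max_{(s,t):\,M[s,t]>0}\big(D_h(s,t)-D_\infty(s,t)\big).$$

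We have $\Gamma>0$, since otherwise (1) would give $\mathrm{cong}_\infty(M,C)\ge1$. Call a commodity *critical* if it attains this maximum.

Among all $\ell$-shortest walks of all critical commodities, let $L$ be the least number of links. Call those walks with exactly $L$ links *long paths*. They are simple, because removing a closed subwalk would give a shortest walk with fewer links. Since $\Gamma>0$, we have $L>h$. Set $p=L-h+1\ge2$.

For a long path $P=(v_0,\dots,v_L)$ and $0\le i\le h-1$, define:

- the *window* $W_i=(v_i,\dots,v_{i+p})$;
- its *shortcut* $e_i=(v_i,v_{i+p})$;
- the $h$-hop path $Q_i$, obtained from $P$ by replacing $W_i$ with $e_i$.

We call a path a window, or a link a shortcut, if it arises in this way from some pair $(P,i)$. Let $\mathcal Q$ be the set of tight paths that contain a shortcut.

**Lemma 7 (Closure).** *Every shortcut $e$ has load $C(e)$, and every path in $\mathcal Q$ has exactly $h$ links and exactly one shortcut. Moreover, the map $(P,i)\mapsto(Q_i,W_i)$ is a bijection onto the pairs $(Q,W)$ in which $Q\in\mathcal Q$ and $W$ is a window whose shortcut lies on $Q$.*

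*Proof.* Let $W=W_i$ be a window of a long path $P$, with shortcut $e$. The path $Q_i$ has $h$ links and joins a critical commodity, so $\ell(Q_i)\ge\ell(P)+\Gamma$. Hence

$$\ell(e)\ge\ell(W)+\Gamma>0.$$

By complementary slackness, $e$ has load $C(e)$. In particular, some tight path contains $e$.

Let $Q$ be any tight path containing $e$, and let $(s,t)$ be its commodity. Replacing $e$ by $W$ gives a walk $P'$ with

$$D_\infty(s,t)\le\ell(P')=D_h(s,t)-\ell(e)+\ell(W)\le D_h(s,t)-\Gamma\le D_\infty(s,t).$$

Equality holds throughout. So $\ell(e)=\ell(W)+\Gamma$, the commodity $(s,t)$ is critical, and $P'$ is a shortest walk. It has at most $h+p-1=L$ links. By the choice of $L$, it is a long path, and $Q$ has exactly $h$ links. Thus every pair $(Q,W)$ in the statement comes from a long path.

The equality $\ell(e)=\ell(W)+\Gamma$ also shows that every $Q_i$ is tight. Each link of $Q_i$ other than $e_i$ lies on a shortest path, so its length equals the distance between its endpoints. A shortcut is strictly longer than the distance between its endpoints. Hence $e_i$ is the only shortcut of $Q_i$. The path $Q_i$ therefore determines $i$, and together with $W_i$ it determines $P$. ∎

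### B. A Random Long Path

Set $\kappa_0=\kappa_{h-1}=\frac12$ and $\kappa_i=1$ for $0<i<h-1$. Note that $\sum_i\kappa_i=h-1$.

**Lemma 8 (Product form).** *The flow on $\mathcal Q$ can be redistributed, preserving all link loads and commodity totals, so that the following holds. There are positive weights $y(W)$ on the windows, and a positive probability distribution $\mu$ on the long paths, with*

$$\kappa_i\,\mu(P)=f(Q_i)\,y(W_i)\qquad\text{for all }P\text{ and }i. \tag{3}$$

*Proof.* For $Q\in\mathcal Q$, let $\kappa(Q)=\kappa_i$, where $i$ is the number of links before its shortcut. Consider the nonnegative flows $f'$ on $\mathcal Q$ with the same link loads and commodity totals as the restriction of $f$ to $\mathcal Q$. They form a compact polytope that contains a strictly positive point. On this polytope, minimize

$$\sum_{Q\in\mathcal Q}f'(Q)\Big(\log\frac{f'(Q)}{\kappa(Q)}-1\Big),$$

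with $0\log0=0$. The minimizer is strictly positive: at a point with a zero coordinate, the derivative toward the positive point is $-\infty$. Replace $f$ on $\mathcal Q$ by this minimizer.

Lagrange multipliers for the linear constraints give positive numbers $g_{st}$ and $u_e$ such that

$$f(Q)=\kappa(Q)\,g_{st}\prod_{e\in Q}u_e$$

for every $Q\in\mathcal Q$ from $s$ to $t$. Put $u_e=1$ on links that occur in no path of $\mathcal Q$. For a long path $P$ from $s$ to $t$, and a window $W$ with shortcut $e'$, define

$$\mu(P)=\frac{g_{st}}{Z}\prod_{e\in P}u_e,\qquad y(W)=\frac1{Z\,u_{e'}}\prod_{e\in W}u_e,$$

where $Z$ makes $\mu$ a probability distribution. Substitution gives (3). ∎

From now on, $P$ is drawn from $\mu$. For a shortcut $e$, let $\Phi(e)$ be the total weight of its windows. Define the positive random variables

$$x_i=\frac{\kappa_i}{\Phi(e_i)}\quad(0\le i\le h-1),\qquad A_k=\sum_{i\ge k}x_i,\quad B_k=\sum_{i<k}x_i\quad(1\le k\le h-1).$$

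We use three consequences of (3) and the bijection in Lemma 7.

**Total window weight:** Sum (3) over all pairs $(P,i)$. The left side sums to $h-1$. On the right, each $y(W)$ is multiplied by the load of its shortcut, which is at least one. Therefore

$$\sum_Wy(W)\le h-1. \tag{4}$$

**The law of a window:** Given $Q_i$, the window $W_i$ is distributed over all the windows of $e_i$, with probabilities $y(W)/\Phi(e_i)$. This law depends only on the link $e_i$, and not on $i$ or on the rest of $Q_i$.

**Capacity:** Let $Q\in\mathcal Q$ have $i$ links before its shortcut. Summing (3) over the windows of that shortcut gives $f(Q)=\mathbb E[x_i\mathbf 1\{Q_i=Q\}]$.

The link $(v_{k-1},v_k)$ lies on $Q_i$ whenever $i\ge k$, and the link $(v_{k+p-1},v_{k+p})$ lies on $Q_i$ whenever $i<k$. A simple path does not repeat a link, and every load is at most $\gamma$. So for every link $e$,

$$
\sum_{k=1}^{h-1}\mathbb E\big[A_k\mathbf 1\{(v_{k-1},v_k)=e\}\big]\le\gamma,
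\qquad
\sum_{k=1}^{h-1}\mathbb E\big[B_k\mathbf 1\{(v_{k+p-1},v_{k+p})=e\}\big]\le\gamma. \tag{5}
$$

### C. Comparing Consecutive Windows

For $1\le k\le h-1$, let

$$T_k=(v_{k-1},\,v_k,\,v_{k+p-1},\,v_{k+p}).$$

If $T_k=(a,b,c,d)$, then $e_{k-1}=(a,c)$ and $e_k=(b,d)$. Define

$$q(a,b,c,d)=\sum_{k=1}^{h-1}\Pr[T_k=(a,b,c,d)].$$

This measure has total mass $h-1$. A dot in place of an argument denotes summation over that argument.

Let $y^+(a,b,c)$ be the total weight of the windows from $a$ to $c$ whose second node is $b$. Let $y^-(b,c,d)$ be the total weight of the windows from $b$ to $d$ whose next-to-last node is $c$.

The path $Q_{k-1}$ determines $a,c,d$, and $b$ is the second node of $W_{k-1}$. The path $Q_k$ determines $a,b,d$, and $c$ is the next-to-last node of $W_k$. Applying the law of a window in these two ways, and summing over $k$, gives

$$
q(a,b,c,d)=q(a,\cdot,c,d)\,\frac{y^+(a,b,c)}{\Phi(a,c)}=q(a,b,\cdot,d)\,\frac{y^-(b,c,d)}{\Phi(b,d)}. \tag{6}
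$$

For each $k$, we define four positive random variables, evaluated at $(a,b,c,d)=T_k$:

$$
X_k=\frac{A_k\,q(a,b,\cdot,\cdot)}{\gamma},\qquad
Y_k=\frac{q(a,b,\cdot,d)\;y^+(a,b,c)}{q(a,b,\cdot,\cdot)\;q(a,b,c,d)},
$$

$$
X'_k=\frac{B_k\,q(\cdot,\cdot,c,d)}{\gamma},\qquad
Y'_k=\frac{q(a,\cdot,c,d)\;y^-(b,c,d)}{q(\cdot,\cdot,c,d)\;q(a,b,c,d)}.
$$

**Lemma 9 (The sum is small).** $\displaystyle\mathbb E\sum_{k=1}^{h-1}(X_k+X'_k+Y_k+Y'_k)\le4(h-1)$.

*Proof.* Multiply the first inequality in (5), for $e=(a,b)$, by $q(a,b,\cdot,\cdot)/\gamma$, and sum over all links. This gives $\sum_k\mathbb EX_k\le h-1$. The second inequality gives the same bound for the $X'_k$.

By the definition of $q$,

$$
\sum_k\mathbb EY_k=\sum_{q(a,b,c,d)>0}\frac{q(a,b,\cdot,d)}{q(a,b,\cdot,\cdot)}\,y^+(a,b,c)\le\sum_{a,b,c}y^+(a,b,c)=\sum_Wy(W). \tag{7}
$$

By (4), this is at most $h-1$. The bound for the $Y'_k$ is the same, summing first over $a$ instead of $d$. ∎

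**Lemma 10 (The product is large).** *For every long path,* $\displaystyle\prod_{k=1}^{h-1}X_kX'_kY_kY'_k>1$.

*Proof.* Multiplying the two identities in (6), we get

$$
X_kX'_kY_kY'_k=\frac{A_kB_k}{\gamma^2}\,\Phi(e_{k-1})\Phi(e_k)=\frac{\kappa_{k-1}\kappa_k}{\gamma^2}\cdot\frac{A_kB_k}{x_{k-1}x_k}.
$$

Now $\prod_k\kappa_{k-1}\kappa_k=\frac14$, $B_1=x_0$, and $A_{h-1}=x_{h-1}$. The product in the lemma therefore equals

$$\frac1{4\gamma^{2(h-1)}}\prod_{i=1}^{h-2}\frac{A_iB_{i+1}}{x_i^2}.$$

Let $S=x_0+\dots+x_{h-1}$ and $r=h-2$. For $1\le i\le r$,

$$A_iB_{i+1}=(x_i+A_{i+1})(x_i+B_i)\ge x_iS.$$

Since $x_1+\dots+x_r<S$, the arithmetic-geometric mean inequality gives $\prod_{i=1}^r(S/x_i)>r^r$. The product is thus strictly greater than

$$\frac{(r/\gamma^2)^r}{4\gamma^2}.$$

Finally, $h\ge4\gamma^2$ and $\gamma\ge1$ imply $r\ge2\gamma^2\ge2$. Hence $(r/\gamma^2)^r\ge2^r\ge r+2=h\ge4\gamma^2$, which proves the lemma. ∎

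By Lemma 10 and the arithmetic-geometric mean inequality, the $4(h-1)$ variables have sum strictly greater than $4(h-1)$ on every long path. This contradicts Lemma 9 and completes the proof of Theorem 3. ∎
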